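# Index +1 is the Finest Equilibrium Selection Learnable by Model-Based RL in Mean-Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a finite model class $\mathcal M$, some Nash equilibrium of a Mean-Field Game can be learned by deploying $O(\log|\mathcal M|)$ population policies and solving a single-agent problem at each. We ask which equilibrium the learner may insist on. For smooth, well-conditioned games we settle this for every *local* selection criterion, that is, every rule that compares equilibria by the payoffs around them. *A local criterion is learnable with polynomially many samples if and only if it accepts every equilibrium of fixed-point index +1.* An equilibrium of index +1 can be found with $O(\log|\mathcal M|)$ deployments. A criterion that rejects even one requires $\Omega(|\mathcal M|)$ deployments, on classes of size exponential in the number of states, with horizon three and no noise. In particular, one cannot ask for a stable equilibrium, or even for one that is not the worst. The index also decides when learning can continue: given some equilibria, a new one can be guaranteed at logarithmic cost exactly when their indices do not sum to one.

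## 1. Introduction

Mean-Field Games (MFGs) describe large populations of interchangeable agents. Most guarantees for learning them assume contractivity or monotonicity (Guo et al., 2019; Pérolat et al., 2021), which make the equilibrium essentially unique.

Huang, He and Krause (2024), henceforth HHK, removed these assumptions. Their learner knows a finite class $\mathcal M$ containing the true model. It deploys at most $\log_2|\mathcal M|+1$ population policies, runs a single-agent routine at each, and returns an approximate Nash Equilibrium (NE). They also show that the social optimum can require $\Omega(|\mathcal M|)$ deployments.

In this generality a game may have many equilibria, and their algorithm does not control which one it returns. The output may be unstable, or have the lowest welfare of all. This raises a question:

> **Which equilibrium can a learner ask for without losing the logarithmic cost?**

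The answer is governed by the index of an equilibrium, a sign $\pm1$ from fixed-point theory. Our contributions are the following.

- In Sec. 3, we define local selection criteria. They include selection by welfare, by stability and by determinism.
- In Sec. 4, we prove that a local criterion is learnable exactly when it accepts all equilibria of index +1. The number of deployments is logarithmic in $|\mathcal M|$ in that case and linear otherwise. We also determine when known equilibria lead to new ones.
- In Sec. 5, we examine the assumptions. Without conditioning, the learner still finds an index +1 equilibrium of a nearby game. With Lipschitz continuity in place of smoothness, even index +1 is exponentially hard.

### 1.1 Related Work

**Sample complexity of equilibria.** Huang, Yardim and He (2023) and HHK bound the cost of finding an arbitrary NE of an MFG. Foster et al. (2023) relate multi-agent and single-agent complexity in general games. None of these bounds controls which equilibrium is found. Zhang et al. (2024) study the equilibria that multi-agent learning rules select in the long run.

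Our algorithm builds on the bridge policies of HHK and on halving (Littlestone, 1988). Komargodski, Naor and Yogev (2017) showed that discrete total search problems with succinct inputs have low query complexity. Here the index must be certified from noisy real-valued data, which Proposition 5.2 shows is not always possible.

**Index theory.** The index of a Nash equilibrium goes back to Shapley (1974). Index +1 is necessary for dynamic stability (Demichelis and Ritzberger, 2003). Du (2026) connects it with learnability in the sense of adjustment dynamics.

The closest result in spirit is the Myerson–Hofbauer conjecture: a regular equilibrium of a finite game has index +1 exactly when adding inferior replies can make it unique. Von Schemde and von Stengel (2008) proved it for two players, and Govindan, Laraki and Pahl (2020) in general. Our notion of locality adapts Hofbauer's equivalence of game–equilibrium pairs, and our Lemma C.1 adapts the fixed-point removal argument of Govindan et al. Those results concern known games and have no statistical content.

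**Computational complexity.** Many selection problems are NP-hard in known bimatrix games (Gilboa and Zemel, 1989), and finding a positive-index equilibrium is PPADS-complete (Kontogiannis et al., 2026). Our dichotomy is unconditional and covers all local criteria at once. To our knowledge it is the first characterization of an equilibrium refinement by sample complexity.

## 2. Background

**Notations.** We write $v^\pm=\max\{\pm v,0\}$, and $\tilde O$ hides logarithmic factors. Volumes, derivatives and the interior of a polytope are taken in its affine hull.

**Mean-Field MDP.** A model $M=(\mu_1,\mathcal S,\mathcal A,H,\mathbb P_M,r)$ has finite state and action spaces, transitions $\mathbb P_{M,h}(\cdot|s,a,\mu)$ and rewards $r_h(s,a,\mu)\in[0,1/H]$. The admissible actions may depend on $(h,s)$.

A Markov policy $\pi$ followed by the population generates state densities $\mu^\pi_{M,h}$. Freezing them gives a single-agent MDP $M(\pi)$, in which a policy $\tilde\pi$ has return $J_M(\tilde\pi;\pi)$. The *welfare* is $w_M(\pi)=J_M(\pi;\pi)$, and the *NE gap* is $\max_{\tilde\pi}J_M(\tilde\pi;\pi)-w_M(\pi)$.

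**Assumption 1** (in force throughout). The true model $M^*$ lies in a known finite class $\mathcal M$ whose members differ only in their transitions. Transitions and rewards are respectively $L_T$- and $L_r$-Lipschitz in $\mu$, in $\ell_1$.

As in HHK, a query $(\tilde\pi,\pi)$ returns one trajectory of $\tilde\pi$ in $M^*(\pi)$. Each distinct $\pi$ is a *deployment*. Our lower bounds hold in HHK's *strong query model*, where a deployment reveals the whole MDP $M^*(\pi)$.

**Payoff fields.** A *decision point* is a pair $i=(h,s)$ whose admissible set $\mathcal A_i$ has at least two actions. Suppose there are $n\ge1$ of them. The policy space $\Pi=\prod_i\Delta(\mathcal A_i)$ has dimension $d$, with $n\le d\le H|\mathcal S||\mathcal A|$. We use the norm $\|\pi-\pi'\|=\max_i\|\pi_i-\pi_i'\|_1$ and write $B(\pi,\rho)$ for closed balls within $\Pi$.

A *field* is a continuous map $q:\Pi\to\prod_i\mathbb R^{\mathcal A_i}$. Its gap and its set of *equilibria* are
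$$\mathrm{gap}_q(\pi)=\max_{\pi'\in\Pi}\langle q(\pi),\pi'-\pi\rangle,\qquad E(q)=\{\pi:\mathrm{gap}_q(\pi)=0\}.$$
For two fields,
$$|\mathrm{gap}_q(\pi)-\mathrm{gap}_{q'}(\pi)|\le 2n\|q(\pi)-q'(\pi)\|_\infty.\tag{1}$$

The field $q_M(\pi)$ of a model lists the $Q$-values of $\pi$ in $M(\pi)$. We write $\mathrm{gap}_M$ and $E(M)$ accordingly. By the performance difference lemma, $\mathrm{gap}_M$ bounds the NE gap. The set $E(M)$ consists of the NEs that are optimal from every state. Every NE becomes one of these after a change at states of density zero.

## 3. Equilibrium Index and Local Selection Criteria

**Definition 3.1 (Index).** Let $q$ be $C^1$ and $x\in E(q)$. Let $F_x$ be the smallest face of $\Pi$ containing $x$. Let $\mathrm{Jac}(x)$ be the derivative of $q$ along $F_x$, projected orthogonally onto the tangent space of $F_x$.

We call $x$ *regular* if every unused action is strictly suboptimal and $\mathrm{Jac}(x)$ is invertible. Its *index* is
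$$\mathrm{ind}(x)=\operatorname{sign}\det(-\mathrm{Jac}(x)),$$
taken to be $+1$ if $x$ is deterministic.

If all equilibria are regular, their indices sum to one (Appx. A).

**Definition 3.2 (Regular models).** For $\kappa\ge1$, a model $M$ is *$\kappa$-regular* if the following hold.

- **(R1) Smoothness.** $q_M$ and $w_M$ are $C^2$, and each coordinate of $q_M$ has first and second derivatives of norm at most $\kappa$.
- **(R2) Reachability.** In every $M(\pi)$, each decision point is reached with probability at least $1/\kappa$ by some policy.
- **(R3) Conditioning.** All equilibria are regular, they are at least $1/\kappa$ apart, and $\mathrm{dist}(\pi,E(M))\le\kappa\,\mathrm{gap}_M(\pi)$ for all $\pi$.

A model is *regular* if it is $\kappa$-regular for some $\kappa$.

Once all equilibria are regular, (R3) holds for some finite $\kappa$ (Lemma A.1). Thus $\kappa$ is a condition number and imposes no monotonicity or contraction.

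Define the advantages $\mathrm{Adv}_M(\pi)_{i,a}=q_M(\pi)_{i,a}-\langle\pi_i,q_M(\pi)_i\rangle$.

**Definition 3.3 (Local criteria).** Given $x\in E(M)$, delete the actions unused by $x$, and then the decision points left with one action. The remaining policy space is $F_x$. The *type* of $x$ is the germ at $x$ of $(\mathrm{Adv}_M,w_M)$ in this reduced game, up to relabelling.

Two regular models are *locally equivalent* if some bijection between their equilibria preserves types, after one common rescaling $(\mathrm{Adv},w)\mapsto(c\,\mathrm{Adv},\,cw+b)$ with $c>0$.

A *criterion* $\mathcal R$ assigns to each regular model a nonempty set $\mathcal R(M)\subseteq E(M)$. It is *local* if every such bijection preserves it.

A local criterion may compare all the equilibria of a game, using arbitrary derivatives of the payoffs on their supports. Examples are "index +1", "highest welfare", "not the lowest welfare", "deterministic" and "stable". Here *stable* means linearly asymptotically stable under continuous-time online mirror descent, $\dot\pi_{i,a}=\pi_{i,a}\mathrm{Adv}_M(\pi)_{i,a}$. Stable equilibria have index +1. If no equilibrium qualifies, a criterion accepts them all.

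**Definition 3.4 (Learnability).** A criterion $\mathcal R$ is *learnable* if some algorithm, for every class of $\kappa$-regular models and every $\epsilon>0$, returns a policy within $\epsilon$ of $\mathcal R(M^*)$ with probability at least $2/3$. Its number of trajectories must be polynomial in $H,|\mathcal S|,|\mathcal A|,L_T,L_r,\kappa,1/\epsilon$ and $\log|\mathcal M|$.

**Example 3.5 (Coordination).** Let $H=2$. From a single initial state, action $a$ leads to state $a$, which pays $\mu_2(a)/2$. The equilibria are the uniform distributions on nonempty sets of actions, and all are regular. One with support size $j$ has welfare $1/(2j)$ and index $(-1)^{j-1}$. It is stable only if $j=1$.

## 4. Sample Efficiency of Equilibrium Selection

### 4.1 Main Results and Their Implications

**Theorem 4.1 (Dichotomy).** *A local criterion $\mathcal R$ is learnable if and only if, for every regular $M$, the set $\mathcal R(M)$ contains all equilibria of index +1. In that case $O(\log|\mathcal M|)$ deployments suffice. Otherwise $\Omega(|\mathcal M|)$ deployments are necessary, on classes with $|\mathcal M|=e^{\Omega(|\mathcal S|)}$.*

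Each direction follows from a stronger statement. Throughout, $T=\lfloor\log_{4/3}|\mathcal M|\rfloor+1$. We write $\dim_{\rm PE}\le|\mathcal S||\mathcal A|$ for HHK's partial model-based eluder dimension, at the scale specified in Appx. B.1.

**Theorem 4.2 (Learning an equilibrium of prescribed index).** *Let all models be $\kappa$-regular, $\delta\in(0,1)$ and $\epsilon\le\delta/(10^4d^2\kappa^2T)$. Suppose the learner is given $k\ge0$ pairs $(p_j,\sigma_j)$ such that $M^*$ has distinct equilibria $x_j\in B(p_j,\epsilon)$ of index $\sigma_j$. Suppose $\sum_j\sigma_j\ne1$, and put $\sigma=\operatorname{sign}(1-\sum_j\sigma_j)$.*

*With probability at least $1-\delta$, Algorithm 1 returns a policy within $\epsilon$ of an equilibrium $x\notin\{x_1,\dots,x_k\}$ of index $\sigma$. It makes at most $T$ deployments, and its number of trajectories is*
$$\tilde O\!\left(\frac{H^5d^4\kappa^2(\kappa+L_rH)^2\,T^5\dim_{\rm PE}}{\delta^2\epsilon^2}\right).$$

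For $k=0$ this gives an equilibrium of index +1. We have not optimized the polynomial. Unlike the bound of HHK, it depends on $d$ and $\kappa$. Like their algorithm, ours is not computationally efficient.

**Theorem 4.3 (Hiding equilibria).** *Let $G$ be a regular model and let $V\subseteq E(G)$ have total index one. There is a constant $C=C(G,V)$ such that, for every $m\ge1$, some class $\mathcal M$ has the following properties.*

1. *$e^{m/8}\le|\mathcal M|\le2^m$, $H=3$, $|\mathcal S|\le Cm$, $|\mathcal A|\le C$, $L_T\le1$ and $L_r=0$. Every model is $Cm$-regular.*
2. *Every model is locally equivalent to $G$. The equilibria matched with $V$ are the same policies in all models. Call the others hidden.*
3. *Let $M^*$ be uniform in $\mathcal M$. An algorithm making $N$ deployments in the strong query model returns a policy at distance less than $1/4$ from a hidden equilibrium with probability at most $(N+1)/|\mathcal M|$.*

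*Proof of Theorem 4.1.* Sufficiency is Theorem 4.2 with $k=0$ and $\delta=1/3$, decreasing $\epsilon$ if necessary.

Conversely, suppose $x\in E(G)\setminus\mathcal R(G)$ has index +1. Apply Theorem 4.3 with $V=\{x\}$. By locality, $\mathcal R$ accepts only hidden equilibria. Success probability $2/3$ at $\epsilon=1/5$ therefore needs $N\ge\frac23|\mathcal M|-1$. This is exponential in $m$, while every parameter in Definition 3.4 is $O(m)$. ∎

The linear bound is tight in the strong query model, since each deployment can be chosen to separate two remaining models.

**The usual refinements are not learnable.** In Example 3.5 with three actions, the uniform equilibrium has index +1. It is also unstable, randomized and strictly the worst in welfare. Hence none of "highest welfare", "not the lowest welfare", "stable" and "deterministic" is learnable, even when every model has an equilibrium with all four properties.

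With two actions the mixed equilibrium has index $-1$. In any game locally equivalent to that one, Theorem 4.2 finds an equilibrium with all four properties.

**When known equilibria lead to new ones.** Given two stable equilibria, Theorem 4.2 finds a third, of index $-1$. Given one of index $-1$, two applications find two of index +1. Given a single stable equilibrium, or any set of total index one, Theorem 4.3 shows that finding another can take $\Omega(|\mathcal M|)$ deployments, even when every model has one.

**Selection is hard where control is trivial.** All models in our hard class have the same welfare function, so maximizing welfare there needs no samples. The obstruction is therefore different from the one in HHK's lower bound for Mean-Field Control.

### 4.2 Algorithm Design and Proof Ideas

Fix a radius $\rho$ and a tolerance $\alpha$. A model $M$ is *aligned* with a field $\hat q$ at $\pi$ if $\|q_M-\hat q\|_\infty\le\alpha$ throughout $B(\pi,\rho)$. HHK need agreement only at the deployed policy. We need it on a ball, because the index is not determined by the payoffs at one point.

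> **Algorithm 1: Median Elimination with Perturbed Bridge Policies**
>
> **Input:** $\mathcal M,\rho,\alpha,\delta$, and a rule $\mathtt{Bridge}$ mapping fields to policies.
> Set $\mathcal M^1=\mathcal M$ and $\eta=\alpha\delta/(96dT)$. For $t=1,2,\dots$:
> 1. Let $\hat q^t$ be the pointwise, coordinatewise lower median of $(q_M)_{M\in\mathcal M^t}$.
> 2. Let $\pi^t=\mathtt{Bridge}(\hat q^t)$, and draw $\xi^t$ uniformly from $B(\pi^t,\rho)$.
> 3. Deploy $\xi^t$ and compute $y^t=\mathtt{Eval}(\xi^t,\eta,\delta/(2T))$.
> 4. Let $\mathcal M^{t+1}=\{M\in\mathcal M^t:\|q_M(\xi^t)-y^t\|_\infty\le\eta\}$.
> 5. If $|\mathcal M^{t+1}|>\frac34|\mathcal M^t|$ or $\mathcal M^{t+1}=\emptyset$, return $\pi^t$.

A median of finitely many continuous functions is continuous, so $\hat q^t$ is a field. Only $\mathtt{Eval}$ uses samples, and it is a single-agent routine.

**Lemma 4.4 (Evaluation).** *Under (R2), there is a routine $\mathtt{Eval}(\pi,\eta,\delta)$ that deploys only $\pi$ and, with probability at least $1-\delta$, returns $y$ with $\|y-q_{M^*}(\pi)\|_\infty\le\eta$. It uses $\tilde O\big(H^5(\kappa+L_rH)^2\eta^{-2}\dim_{\rm PE}\log^2(|\mathcal M|/\delta)\big)$ trajectories.*

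Smooth fields are nearly affine on a small ball, so one random deployment tests alignment on the whole ball.

**Lemma 4.5 (Alignment).** *Assume (R1), (R2) and $\kappa\rho^2\le\eta$. For any rule $\mathtt{Bridge}$, Algorithm 1 stops within $T$ rounds. With probability at least $1-\delta$, $M^*$ is aligned with $\hat q^t$ at the returned policy $\pi^t$.*

It remains to choose the rule. The median need not be differentiable, and it may have infinitely many equilibria. However, if some model is aligned with it at every policy, its equilibria form small clusters. Each cluster inherits an index from any model aligned there, and these indices sum to one.

**Theorem 4.6 (Signed bridge policy).** *In the setting of Theorem 4.2, discard the models inconsistent with the given pairs $(p_j,\sigma_j)$. Let $\rho=4\epsilon$ and $\alpha=\epsilon/(4d\kappa)$. For every field $\hat q$ there is a policy $\pi$ such that every model aligned with $\hat q$ at $\pi$ has an equilibrium of index $\sigma$ in $B(\pi,\epsilon)\setminus\bigcup_jB(p_j,\epsilon)$.*

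For the lower bound, the equilibria outside $V$ have total index zero. Hopf's theorem lets us cancel them, and then recreate them on a distant face without creating any others. We place that face at a secret codeword. Until the learner comes near the codeword, it sees a game whose only equilibria are $V$.

## 5. Learning beyond Regular Models

Without conditioning, an approximate equilibrium need not be close to an exact one. The index can still be controlled in the sense of backward error.

**Theorem 5.1.** *Assume only (R1) and (R2), and let $\epsilon,\delta\in(0,1)$. With a suitable rule and parameters, Algorithm 1 makes at most $T$ deployments and uses polynomially many trajectories. With probability at least $1-\delta$, its output is an exact regular equilibrium of index +1 of $q_{M^*}+\ell$, for an affine field $\ell$ with $\sup_\Pi\|\ell\|_\infty\le\epsilon$.*

Smoothness, in contrast, cannot be dropped. In the next statement, index means the fixed-point index of Appx. A.

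**Proposition 5.2.** *For every $m$ there is a class with $|\mathcal M|\le2^m$, $H=3$, $|\mathcal A|=2$, $L_r=0$ and $|\mathcal S|,L_T=O(m)$, in which every model has three equilibria, of indices $+1,+1,-1$. Condition (R2) and the separation and error bound of (R3) hold with $\kappa=O(m)$. Yet finding a policy within $1/4$ of an equilibrium of index +1, with probability $2/3$, takes $\Omega(e^{m/8})$ deployments.*

## 6. Conclusion

At logarithmic cost, a model-based learner can require its equilibrium to have index +1, and it can impose no finer local requirement. Two questions remain. Our hard classes need not be potential or supermodular games, and finer criteria may be learnable within those families. It would also be useful to know how much of the dependence on $d$ in Theorem 4.2 is necessary.

## References

- Brudnyi, Y. and Ganzburg, M. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestija*, 1973.
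- Demichelis, S. and Ritzberger, K. From evolutionary to strategic stability. *J. Economic Theory*, 2003.
- Du, S. A note on learnable Nash equilibrium. arXiv:2606.22701, 2026.
- Foster, D. J., Foster, D. P., Golowich, N. and Rakhlin, A. On the complexity of multi-agent decision making. arXiv:2305.00684, 2023.
- Gilboa, I. and Zemel, E. Nash and correlated equilibria: some complexity considerations. *Games and Economic Behavior*, 1989.
- Govindan, S., Laraki, R. and Pahl, L. On sustainable equilibria. arXiv:2005.14094, 2020.
- Granas, A. and Dugundji, J. *Fixed Point Theory*. Springer, 2003.
- Guo, X., Hu, A., Xu, R. and Zhang, J. Learning mean-field games. *NeurIPS*, 2019.
- Hirsch, M. *Differential Topology*. Springer, 1976.
- Huang, J., He, N. and Krause, A. Model-based RL for mean-field games is not statistically harder than single-agent RL. *ICML*, 2024.
- Huang, J., Yardim, B. and He, N. On the statistical efficiency of mean-field reinforcement learning with general function approximation. arXiv:2305.11283, 2023.
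- Komargodski, I., Naor, M. and Yogev, E. White-box vs. black-box complexity of search problems. *FOCS*, 2017.
- Kontogiannis, A., Panageas, I., Pollatos, V. and Yan, J. Finding a positive index Nash equilibrium is PPADS-complete. arXiv:2609.23879, 2026.
- Littlestone, N. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- Pérolat, J. et al. Scaling up mean field games with online mirror descent. Preprint, 2021.
- von Schemde, A. and von Stengel, B. Strategic characterization of the index of an equilibrium. *SAGT*, 2008.
- Shapley, L. A note on the Lemke–Howson algorithm. *Mathematical Programming Study*, 1974.
- Zhang, R., Zardini, G., Ozdaglar, A., Shamma, J. and Li, N. Equilibrium selection for multi-agent reinforcement learning: a unified framework. arXiv:2406.08844, 2024.

## Outline of the Appendix

- Appx. A: facts about the index.
- Appx. B: proof of the upper bound.
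- Appx. C: proof of the lower bound.
- Appx. D: proofs for Sec. 5.

## A. Basic Facts about the Index

The set $E(q)$ is the fixed-point set of $\Gamma_q(\pi)=\mathrm{Proj}_\Pi(\pi+q(\pi))$, where the projection is Euclidean.

We use the classical fixed-point index (Granas and Dugundji, 2003). It assigns an integer to each continuous $f:\Pi\to\Pi$ and each set $O$, open in $\Pi$, whose frontier in $\Pi$ contains no fixed point. It has these properties.

- The index of $O=\Pi$ is one.
- It is additive over disjoint open subsets that contain all fixed points in $O$.
- It is invariant under homotopies with no fixed point on the frontier of $O$.
- If $O\subseteq\operatorname{int}\Pi$, it is the Brouwer degree of $\mathrm{id}-f$ on $O$.
- If $f$ maps $O$ into a face, it equals the index of the restriction to that face.

Near a regular equilibrium $x$, the map $\Gamma_q$ takes values in $F_x$, and its restriction has derivative $\mathrm{Id}+\mathrm{Jac}(x)$. So the fixed-point index of $x$ agrees with Definition 3.1.

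**Hopf's extension theorem.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, open and connected. Let $u:\bar\Omega\to\mathbb R^d$ be continuous, nonzero on $\partial\Omega$, and of degree zero. Then $u|_{\partial\Omega}$ has a continuous nowhere-zero extension to $\bar\Omega$.*

This is the extension theorem in Hirsch (1976, §5.1), applied to a compact connected $d$-dimensional submanifold of $\Omega$ whose interior contains the zeros of $u$.

**Lemma A.1.** *If $q$ is $C^1$ and all its equilibria are regular, then $E(q)$ is finite and $\mathrm{dist}(\pi,E(q))\le C\,\mathrm{gap}_q(\pi)$ for some $C$.*

*Proof.* Fix $x\in E(q)$. Let $\nu(\pi)$ be the total probability that $\pi$ gives to actions unused by $x$. Let $\omega(\pi)$ be the largest difference in $q(\pi)$ between two actions used by $x$ at one decision point. Since
$$\mathrm{gap}_q(\pi)=\sum_{i,a}\pi_{i,a}\big(\max_bq(\pi)_{i,b}-q(\pi)_{i,a}\big),$$
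we have $\nu+\omega=O(\mathrm{gap}_q)$ near $x$.

The policy $\pi$ is within $2\nu(\pi)$ of some $\pi'\in F_x$. Invertibility of $\mathrm{Jac}(x)$ gives $\|\pi'-x\|=O(\omega(\pi'))=O(\omega(\pi)+\nu(\pi))$. Hence $\|\pi-x\|=O(\mathrm{gap}_q(\pi))$ near $x$. Both claims follow by compactness. ∎

## B. Proofs for the Upper Bound

### B.1 Proof of Lemma 4.4

For a model $M$, put
$$e_h(s,a)=\|\mathbb P_{M,h}(\cdot|s,a,\mu^\pi_{M,h})-\mathbb P_{M^*,h}(\cdot|s,a,\mu^\pi_{M^*,h})\|_1.$$
We use HHK's guarantee for $\mathtt{ModelElim}$ (their Theorem 4.2 and its formal version), treating inadmissible actions as copies of an admissible one. Given $\pi,\tilde\epsilon,\delta$, it deploys only $\pi$ and uses $\tilde O(H^5\tilde\epsilon^{-2}\dim_{\rm PE}\log^2(|\mathcal M|/\delta))$ trajectories. Here $\dim_{\rm PE}$ is taken at a scale of order $\tilde\epsilon/(H^2(1+L_T)^H)$. With probability at least $1-\delta$ it returns a nonempty set of models, each satisfying
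$$\max_{\tilde\pi}\ \mathbb E_{\tilde\pi,M^*(\pi)}\sum_he_h(s_h,a_h)\le\tilde\epsilon.\tag{2}$$

Take any such $M$ and output $y=q_M(\pi)$. Telescoping and (2) with $\tilde\pi=\pi$ give $\|\mu^\pi_{M,h}-\mu^\pi_{M^*,h}\|_1\le\tilde\epsilon$. The simulation lemma then bounds the error of $y$ at $(h,s,a)$ by
$$\mathbb E_{\pi,M^*(\pi)}\Big[\sum_{h'\ge h}e_{h'}(s_{h'},a_{h'})\,\Big|\,s_h=s,\ a_h=a\Big]+HL_r\tilde\epsilon.$$
Apply (2) to the policy that reaches $(h,s)$ with probability at least $1/\kappa$, plays $a$ there, and follows $\pi$ afterwards. The first term is then at most $\kappa\tilde\epsilon$. Choose $\tilde\epsilon=\eta/(\kappa+L_rH)$. ∎

### B.2 Proof of Lemma 4.5

We need the affine case of a Remez-type inequality (Brudnyi and Ganzburg, 1973).

**Lemma B.1.** *Let $\xi$ be uniform on a $d$-dimensional convex body $B$, and let $\ell\not\equiv0$ be affine. For $\gamma\in(0,1)$, we have $\Pr\big(|\ell(\xi)|<\gamma\max_B|\ell|\big)\le2d\gamma$.*

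*Proof.* Normalize so that $\max_B|\ell|=\ell(y_0)=1$, and let $F(s)=\Pr(1-\ell(\xi)\le s)$. Contracting $B$ towards $y_0$ gives $F(\lambda s)\ge\lambda^dF(s)$ for $\lambda\in[0,1]$. With $\lambda=(1-\gamma)/(1+\gamma)$, the probability is at most $F(1+\gamma)-F(1-\gamma)\le1-\lambda^d\le2d\gamma$. ∎

If round $t$ is reached, then $1\le|\mathcal M^t|\le(3/4)^{t-1}|\mathcal M|$, so $t\le T$. With probability at least $1-\delta/2$, every call to $\mathtt{Eval}$ is accurate. In that case $M^*$ is never removed.

Condition on the history before round $t$, and suppose $M^*$ is not aligned with $\hat q^t$ at $\pi^t$. Put $B=B(\pi^t,\rho)$. At some point of $B$, some coordinate of $q_{M^*}$ differs from the median by more than $\alpha$. At least half of the models in $\mathcal M^t$ lie at the median or beyond it, as seen from $q_{M^*}$. Call them *far*.

For a far model $M$, let $f$ be that coordinate of $q_M-q_{M^*}$, and let $\ell$ be its first-order Taylor polynomial at $\pi^t$. By (R1), $|f-\ell|\le\kappa\rho^2\le\eta$ on $B$. Hence $\max_B|\ell|>\alpha-\eta\ge\alpha/2$.

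Say that $M$ is *missed* if $|f(\xi^t)|\le2\eta$. This implies $|\ell(\xi^t)|\le3\eta$. By Lemma B.1 with $\gamma=6\eta/\alpha$, it has probability at most $12d\eta/\alpha=\delta/(8T)$. By Markov's inequality, the probability that at least $|\mathcal M^t|/4$ far models are missed is at most $\delta/(2T)$.

Suppose fewer are missed and all evaluations are accurate. Every far model that is not missed is removed, so more than a quarter of $\mathcal M^t$ is removed. Since $M^*$ remains, the algorithm does not stop in this round. A union bound over the rounds finishes the proof. ∎

### B.3 Proof of Theorem 4.6

If no model is aligned at some policy, that policy satisfies the claim vacuously. So assume that every policy has an aligned model.

**Step 1: Centers.** Call $p$ a *center*, with *witness* $(M,x)$, if $M$ is aligned at $p$ and $x\in E(M)\cap B(p,\epsilon)$. Each $p_j$ is a center, with a witness of index $\sigma_j$.

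Each $p\in E(\hat q)$ is also a center, and every model $M$ aligned at $p$ supplies a witness. Indeed, (1) gives $\mathrm{gap}_M(p)\le2d\alpha=\epsilon/(2\kappa)$, and (R3) applies.

**Step 2: The cluster of a center.** Fix a center $p$ and a witness $(M,x)$. For $s\in[0,1]$, let $y\in B(p,4\epsilon)$ be an equilibrium of $(1-s)q_M+s\hat q$. As above, $y$ is within $\epsilon/2$ of some $x'\in E(M)$. Since $\|x'-x\|\le5.5\epsilon<1/\kappa$, we have $x'=x$. Therefore
$$y\in B(x,\epsilon/2)\subseteq B(p,3\epsilon/2).\tag{3}$$
So this homotopy has no equilibrium at distance exactly $4\epsilon$ from $p$. Consequently the *cluster* $Z(p)=E(\hat q)\cap B(p,4\epsilon)$ has fixed-point index $\mathrm{ind}(x)$, whichever witness is used. In particular it is nonempty.

**Step 3: Counting.** By (3), $Z(p)$ is open and closed in $E(\hat q)$, and $Z(p)=E(\hat q)\cap B(y,\epsilon)$ for every $y\in Z(p)$. Thus two clusters are equal or disjoint. They cover the compact set $E(\hat q)$, so they form a finite partition of it, and their indices sum to one.

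The clusters $Z(p_j)$ are distinct by (3), because $\|p_j-p_{j'}\|\ge1/\kappa-2\epsilon>3\epsilon$. The remaining clusters have indices $\pm1$ summing to $1-\sum_j\sigma_j$, so one of them has index $\sigma$. Let $\pi$ be a point of it. That cluster is then $Z(\pi)$.

By Steps 1 and 2, every model aligned at $\pi$ has an equilibrium $x\in B(\pi,\epsilon)$ of index $\sigma$. Finally, $\pi\notin Z(p_j)$ gives $\|\pi-p_j\|>4\epsilon$, so $x\notin B(p_j,\epsilon)$. ∎

### B.4 Proof of Theorem 4.2

Run Algorithm 1 with the class, parameters and rule of Theorem 4.6. The rule depends only on known objects. Here $\eta=\epsilon\delta/(384d^2\kappa T)$, and the bound on $\epsilon$ gives $\kappa\rho^2=16\kappa\epsilon^2\le\eta$.

By Lemma 4.5, $M^*$ is aligned at the output with probability at least $1-\delta$. Theorem 4.6 then supplies the required equilibrium. The sample bound is $T$ times that of Lemma 4.4. ∎

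## C. Proofs for the Lower Bound

### C.1 Removing Equilibria

The following lemma adapts §3.4 of Govindan, Laraki and Pahl (2020) to payoff fields. For $K\subseteq Y$, we write $K^\circ$ for the interior of $K$ relative to $Y$.

**Lemma C.1.** *Let $Y$ be a product of simplices with $\dim Y\ge2$, and let $g$ be a $C^2$ field on $Y$. Let $K_0,K\subseteq Y$ be closed, with $K_0\subseteq K^\circ$ and with $\Omega=\operatorname{int}Y\setminus K$ nonempty and connected. Suppose the equilibria of $g$ in $K$ are regular, lie in $K_0^\circ$, and have total index one. Then some $C^2$ field $\tilde g$ equals $g$ on $K_0$ and has $E(\tilde g)=E(g)\cap K$.*

*Proof.* Fix $o\in\operatorname{int}Y$ and set
$$\lambda(y)=\min\{1,\mathrm{dist}(y,K)\},\qquad f=(1-\lambda)\Gamma_g+\lambda o,\qquad u=f-\mathrm{id}.$$
The map $f$ equals $\Gamma_g$ on $K$ and sends $Y\setminus K$ into $\operatorname{int}Y$. So its fixed points lie in the disjoint open sets $K^\circ$ and $\Omega$, and none lies on $\partial\Omega$. The index of $K^\circ$ is one, so $u$ has degree zero on $\Omega$.

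By Hopf's theorem there is a continuous map $u_1$, with values in the tangent space of $Y$, that equals $u$ off $\Omega$ and has no zero in $\bar\Omega$. Regard $u_1$ as a field. It has no equilibrium in $\Omega$, since a nonzero tangent vector at an interior point has positive gap. Off $\Omega$,
$$\mathrm{gap}_{u_1}(y)\ge\langle u(y),f(y)-y\rangle=\|u(y)\|_2^2,$$
which is positive outside $E(g)\cap K$.

Choose a continuous $\chi:Y\to[0,1]$ that equals one on a neighborhood $O$ of $K_0$ and vanishes off $K$. Put $u_2=\chi g+(1-\chi)u_1$. On $K$, the projection inequality gives $\langle g,u\rangle\ge\|u\|_2^2$, so $\mathrm{gap}_{u_2}\ge\|u\|_2^2$ there. Hence $E(u_2)=E(g)\cap K$.

It remains to smooth $u_2$. Its gap is bounded away from zero on the compact set $Y\setminus K_0^\circ$. Take a polynomial field $u_3$ uniformly close to $u_2$, and a smooth cutoff $\chi'$ equal to one on $K_0$ and supported in $O$. The field $\tilde g=\chi'g+(1-\chi')u_3$ equals $g$ on $K_0$ and is uniformly close to $u_2$. By (1) it has no new equilibria. ∎

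We will use that the interior of a polytope of dimension at least two stays connected when finitely many sufficiently small closed Euclidean balls are removed. Near each center the polytope is a convex cone, so a path can be diverted around the ball.

### C.2 Proof of Theorem 4.3

Let $U=E(G)\setminus V$, which has total index zero. Constants below depend only on $G$ and $V$.

A *bit* is a decision point with two actions. We describe its policy by the probability $t$ of the second action, and its field by the difference $v$ between the values of the second and first actions. It contributes $v^+(1-t)+v^-t$ to the gap.

**Step 1: A field whose only equilibria are $V$.** Add one bit to the policy space $\Pi_G$ of $G$. On $X=\Pi_G\times[0,1]$, let $g_0=(q_G,-1)$. Then $\dim X\ge2$, and we identify $E(g_0)=E(G)\times\{0\}$ with $E(G)$.

Apply Lemma C.1 with $K_0$ and $K$ unions of small concentric balls around the points of $V$. This gives a field $g_1$ that equals $g_0$ near $V$ and has $E(g_1)=V$.

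**Step 2: Recreating $U$ on a distant face.** On $Y=X\times[0,1]$, take a $C^2$ field equal to $(g_1(x),-1)$ for $t\le0.8$ and to $(g_0(x),+1)$ for $t\ge0.9$. Let $K_0$ consist of $\{t\le3/4\}$ and small balls around $U\times\{1\}$. Let $K$ consist of $\{t\le0.8\}$ and the balls of twice the radius.

The equilibria in $K$ are $V\times\{0\}$ and $U\times\{1\}$, of total index $1+0$. Lemma C.1 gives a $C^2$ field $(u,v)$ such that:

- $E(u,v)=(V\times\{0\})\cup(U\times\{1\})$;
- $(u,v)=(g_1(x),-1)$ for $t\le3/4$;
- $(u,v)=(g_0(x),2t^*-1)$ near each equilibrium $(x^*,t^*)$.

Extend it to $t\in[-1,0]$ as $(g_1(x),-1)$.

**Step 3: Hiding the face.** By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{0,1\}^m$. A greedy choice therefore gives at least $e^{m/8}$ words $b$ at pairwise distance at least $m/4$. Let $\Theta\subset\{0,1\}^{2m}$ consist of the corresponding words $\theta=(b,\mathbf 1-b)$. Each has $m$ ones, and any two share at most $3m/4$ ones.

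For $z\in[0,1]^{2m}$, put
$$\tau_\theta(z)=\frac1m\sum_j(2\theta_j-1)z_j\in[-1,1].$$
For $\theta\neq\theta'$ we have $\tau_\theta+\tau_{\theta'}\le\frac2m\langle\theta,\theta'\rangle\le\frac32$. So in $\Pi=X\times[0,1]^{2m}$, the sets $W_\theta=\{\tau_\theta>3/4\}$ are pairwise disjoint.

Define a field $g_\theta$ on $\Pi$ as follows, with $\tau=\tau_\theta(z)$. Its $X$-component is $u(x,\tau)$. At bit $j$ it is $v(x,\tau)$ if $\theta_j=1$, and $-1$ otherwise. Then
$$g_\theta=(g_1(x),-1,\dots,-1)\quad\text{outside }W_\theta.\tag{4}$$
Since $\tau_\theta$ is linear and 1-Lipschitz in $\|\cdot\|$, each coordinate of $g_\theta$ has first and second derivatives of norm $O(1)$.

**Step 4: Equilibria and conditioning.** Let $t$ and $e$ be the averages of $z_j$ over $\{j:\theta_j=1\}$ and $\{j:\theta_j=0\}$, so that $\tau=t-e$. With $u$ and $v$ evaluated at $(x,\tau)$,
$$\mathrm{gap}_{g_\theta}(x,z)=\max_{x'\in X}\langle u,x'-x\rangle+m\big(v^+(1-t)+v^-t\big)+me.$$
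Because $(u,v)$ is Lipschitz and $m\ge1$, this gives
$$\mathrm{gap}_{(u,v)}(x,t)+e\le O(1)\cdot\mathrm{gap}_{g_\theta}(x,z).$$

By compactness there is therefore a constant $\gamma_0>0$ with the following property. If $\mathrm{gap}_{g_\theta}(x,z)\le\gamma_0$, then $(x,\tau)$ lies in a small neighborhood of an equilibrium $(x^*,t^*)$ on which $(u,v)=(g_0,2t^*-1)$. In that case, by (R3) for $G$,
$$\mathrm{gap}_{g_\theta}(x,z)=\mathrm{gap}_{g_0}(x)+\sum_j|z_j-t^*\theta_j|\ \ge\ \Omega(1)\cdot\|(x,z)-(x^*,t^*\theta)\|.$$
If instead the gap exceeds $\gamma_0$, we use that $\Pi$ has diameter two. Thus
$$E(g_\theta)=(V\times\{\mathbf 0\})\cup(U\times\{\theta\}),$$
and the error bound holds with a constant independent of $m$.

Near each equilibrium, $g_\theta$ consists of $q_G$ together with bits that have a strictly optimal action. So the equilibria are regular. They are at least as far apart as those of $G$.

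**Step 5: Realization as a Mean-Field MDP.** The initial states of $M_\theta$ are the decision points $i$ of $\Pi$. The distribution $\mu_1$ spreads mass $1/2$ evenly over those of $X$, and gives $1/(4m)$ to each of the $2m$ new bits. Action $a$ leads from $i$ to the state $(i,a)$. There are no other decision points.

The density $\mu_2(i,a)=\mu_1(i)\pi_{i,a}$ determines $\pi=(x,z)$. From $(i,a)$ the agent moves to a winning state with probability
$$\frac12+c\Big(g_\theta(\pi)_{i,a}-\sum_{i',a'}\mu_2(i',a')\,g_\theta(\pi)_{i',a'}+w_G(x)\Big),$$
and otherwise to a losing state. Here $w_G$ ignores the bit added in Step 1. The only reward is $1/3$, paid in the winning state at step three.

Both $x$ and $\tau_\theta$ are $O(1)$-Lipschitz functions of $\mu_2$ in $\ell_1$. For a small constant $c>0$, the displayed expression therefore lies in $[0,1]$ and is $\frac12$-Lipschitz in $\mu_2$. Extend it to all densities with the same range and constant. Then $L_T\le1$ and $L_r=0$.

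The advantages and the gap of $M_\theta$ are $c/3$ times those of $g_\theta$. Its welfare is $\frac16+\frac c3w_G(x)$, for every $\theta$. By Step 4, $M_\theta$ is locally equivalent to $G$. It satisfies (R1) and (R3) with constant $\kappa$, and (R2) with $\kappa=O(m)$. This proves parts 1 and 2.

**Step 6: The query bound.** Fix the algorithm's randomness. Answer its deployments using the model that Step 5 builds from the field $(g_1,-1,\dots,-1)$. Its deployments and output are at most $N+1$ policies, so they meet at most $N+1$ of the disjoint sets $W_\theta$.

For every other $\theta$, (4) shows that the run against $M_\theta$ is identical, and its output lies outside $W_\theta$. But every policy at distance less than $1/4$ from $U\times\{\theta\}$ lies in $W_\theta$. Averaging over the randomness proves part 3. ∎

**Remark C.2.** Accepting approximate equilibria does not avoid the bound. Outside $W_\theta$, the NE gap is at least a constant times $\mathrm{gap}_{g_1}(x)$. By Lemma A.1, every $\epsilon$-NE there has welfare within $O(\epsilon)$ of that of an equilibrium matched with $V$.

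## D. Proofs for Section 5

### D.1 Proof of Theorem 5.1

Set $\rho=\epsilon\delta/(1920\kappa d^4T)$ and $\alpha=\epsilon\rho/(20d^3)$. Then $\kappa\rho^2=\eta$, so Lemmas 4.4 and 4.5 apply and give the cost bounds.

**Smoothing.** The interior of $\Pi$ contains the closed Euclidean ball of radius $1/(2d)$ around the uniform policy. Translating the uniform density on this ball by $v$ changes it by at most $2d^2\|v\|_2\le2d^3\|v\|$ in $L^1$. Convolving with a narrow bump gives a smooth density, supported in $\operatorname{int}\Pi$, with the same property.

Let $\zeta$ have this density, and put
$$\mathsf Sq(\pi)=\mathbb E\,q\big((1-\rho/2)\pi+(\rho/2)\zeta\big).$$
The field $\mathsf Sq$ is smooth. If $\|q\|_\infty\le\alpha$ on $B(\pi,\rho)$, then differentiating the density gives, for each coordinate,
$$|\mathsf Sq(\pi)|\le\alpha,\qquad\|D\mathsf Sq(\pi)\|\le4d^3\alpha/\rho.\tag{5}$$
By (R1), again for each coordinate,
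$$|\mathsf Sq_M-q_M|\le\kappa\rho,\qquad\|D\mathsf Sq_M-Dq_M\|\le2\kappa\rho.\tag{6}$$

**The rule.** For almost every constant vector $b$, all equilibria of $\tilde q=\mathsf S\hat q+b$ are regular. To see this, fix a face $F$, and let $P_F$ project onto its tangent space. Equilibria in the interior of $F$ solve $P_F\mathsf S\hat q=-P_Fb$. By Sard's theorem, for almost every $b$ the solutions have invertible Jacobians and are countably many. They do not depend on the coordinates of $b$ at actions outside $F$, so almost every value of those coordinates excludes ties.

Choose such a $b$ with $\|b\|_\infty\le\alpha$. Since the indices sum to one, $\tilde q$ has an equilibrium of index +1. Let $\mathtt{Bridge}(\hat q)$ be one.

**The guarantee.** Suppose $M^*$ is aligned at the output $\pi$. Let $\ell$ be the first-order Taylor polynomial of $\tilde q-q_{M^*}$ at $\pi$. Apply (5) to $\hat q-q_{M^*}$ and (6) to $M^*$. Since $\Pi$ has diameter two,
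$$\sup_\Pi\|\ell\|_\infty\le2\alpha+5\kappa\rho+8d^3\alpha/\rho\le\epsilon.$$
The fields $q_{M^*}+\ell$ and $\tilde q$ have the same value and derivative at $\pi$. So $\pi$ is a regular equilibrium of index +1 of $q_{M^*}+\ell$. ∎

### D.2 Proof of Proposition 5.2

Use $m$ bits with coordinates $z_j=2t_j-1\in[-1,1]$, so that $\|\pi-\pi'\|=\|z-z'\|_\infty$. For $\theta\in\{\pm1\}^m$, put $\tau=\langle\theta,z\rangle/m$ and
$$\psi(z)=4\operatorname{sign}(\tau)\big(|\tau|-\|z\|_\infty/2\big)^+,\qquad v_\theta(z)=\psi(z)\theta-z.$$
The function $\psi$ is 6-Lipschitz, and $\psi(s\theta)=2s$. Realize the field $v_\theta$ as in Step 5 of Appx. C.2, with uniform $\mu_1$ and $w_G=0$. This gives $L_T=O(m)$, and (R2) holds with $\kappa=m$.

**Equilibria.** Let $\mathrm{clip}$ denote projection onto $[-1,1]$. Put $s=\mathrm{clip}(\psi(z))$ and $\varrho=\|z-s\theta\|_\infty$. The point $z$ is an equilibrium exactly when $z=\mathrm{clip}(z+v_\theta(z))$, that is, when $\varrho=0$. Moreover,
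$$\mathrm{dist}(s,\{0,\pm1\})=|s-\mathrm{clip}(2s)|\le|\psi(z)-\psi(s\theta)|\le6\varrho.$$
So the equilibria are $0$ and $\pm\theta$, and every $z$ is within $7\varrho$ of one of them. The map $\Gamma_{v_\theta}$ is constant near $\theta$ and near $-\theta$, so these have index +1. Hence $0$ has index $-1$.

**Error bound.** Let $b_j$ be the distance from $z_j$ to the endpoint favored by $v_j$. Then $\varrho=\max_j\min\{|v_j|,b_j\}$, and the gap is $\frac12\sum_j|v_j|b_j\ge\varrho^2/2$.

Within distance $1/14$ of an equilibrium, $\max\{|v_j|,b_j\}\ge1/2$ for all $j$, so the gap is at least $\varrho/4$. Elsewhere $\varrho>1/98$, so the gap is at least a constant. The error bound follows with an absolute constant.

**Query bound.** Outside the cone $\{|\tau|>\|z\|_\infty/2\}$, the field equals $-z$, independently of $\theta$. For uniform $\theta$, Hoeffding's inequality shows that a fixed $z$ lies in this cone with probability at most $2e^{-m/8}$. The cone contains every policy within $1/4$ of $\pm\theta$. The argument of Step 6 now bounds the success probability after $N$ deployments by $2(N+1)e^{-m/8}$. ∎
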